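# A Short Proof and a Sharp Form of the On-Demand AoI Lower Bound for an Energy Harvesting Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an energy harvesting sensor with i.i.d. requests, energy arrivals, and packet drops, Wu, Yang, Chen, Chen, and Wang established a closed-form lower bound on the expected time-average on-demand age of information (AoI). It holds under any battery state information, provided that the channel success probability is at least $1/(\overline\Delta-1/2)$, where $\overline\Delta$ is the level at which the age is clipped. A short, self-contained proof of the full theorem is given. One pointwise inequality, linear in the indicators of successful updates, is averaged over time, and two values of its free parameter yield the two branches of the bound. In a separate argument, the bound is sharpened for policies that update only upon request, for every positive success probability. For bounded energy arrivals with positive mean, randomized nonstationary policies approach the sharper bound as the battery capacity grows.

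**Index Terms.** Age of information, energy harvesting, lower bound, on-demand update, status update control.

## 1 Introduction

A sensor that lives on harvested energy cannot report as often as its users might wish. When users query a cache, the relevant measure of staleness is the on-demand age of information (AoI), which counts the age only in time slots with a request. Wu, Yang, Chen, Chen, and Wang [1] study this metric for a controller with exact, partial, or no battery state information (eBSI, pBSI, or nBSI). Their Theorem 1 is a lower bound $\Theta$ common to all three cases, and it is the benchmark for their single-sensor policies.

Lower bounds on the average AoI are usually obtained in one of two ways. The first cuts time at the successful updates and applies convexity to the lengths of the resulting intervals (e.g., [2], [3]). The proof in [1, Sec. 5.1], the only earlier proof of this theorem that we know, is of this type. Since the intervals depend on the requests, that proof conditions on the slots with an "update intention" and rearranges the requests within each interval. It then uses a convex minorant, Jensen's inequality, strong laws along random times, Fatou's lemma, and a monotonicity analysis of a function of three variables.

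The second way starts from the fact that the age can be small only shortly after a delivery. This fact underlies the formula of Inoue et al. for the age distribution [4] and the occupation bound of Li, İnce, and Uysal [5, Lemma 3]. Closest to the present paper, Kang, Tripathi, and Brinton [6, Lemma 1 and Corollary 1] bound the ordinary AoI by a union bound over the preceding slots. Our pointwise inequality is a linear form of the same idea. Its advantage for the on-demand AoI is that the current request is independent of every earlier delivery, so no conditioning is needed.

This paper makes two contributions.

(1) We prove [1, Thm. 1] with the same hypothesis and constants (Theorem 1). The proof in Section 4.1 uses linearity of expectation and elementary algebra, and needs no auxiliary lemma or limit theorem. It applies directly to randomized and history-dependent policies.

(2) We answer the call for a tighter bound in [1, Remark 1]. For policies that update only upon request, as required in [1], we find the largest lower bound that depends only on the energy rate, the request probability, the success probability, and the clipping level (Theorems 2 and 3). The matching policy combines two known devices. One is a randomized age threshold, which Ceran, Gündüz, and György [7] proved optimal for the ordinary AoI under a rate constraint; see [8] and [9] for thresholds with random requests and random packet arrivals, respectively. The other is the save-and-transmit scheme of Ozel and Ulukus [10]. None of this is used in the proof of Theorem 1.

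Section 2 describes the model. Section 3 states the results, and Section 4 proves them. Section 5 compares the two bounds numerically, and Section 6 concludes.

Following [1], we write $\langle x\rangle_{\le b}$ for $\min\{x,b\}$. We also write $x^+$ for $\max\{x,0\}$.

## 2 System Model and Problem Formulation

### 2.1 Requests and Status Updates

We use the single-sensor model of [1]. In time slot $t\ge1$, let $R_t\in\{0,1\}$ indicate a request, let $C_t\in\{0,1\}$ indicate that the channel would deliver a packet, and let $E_t\in\mathbb Z_{\ge0}$ be the harvested energy. These three sequences are i.i.d., and they are independent of each other and of the initial state. The battery has capacity $\overline B\in\mathbb Z_{>0}$. Set

$$
\eta=\mathbb ER_t,\qquad \xi=\mathbb EC_t,\qquad \lambda=\mathbb E\langle E_t\rangle_{\le\overline B},\qquad \mu=\min\{\lambda,\eta\},
$$

where $\eta,\xi\in(0,1]$.

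Given the command $A_t\in\{0,1\}$ and the battery level $B_t\in\{0,\dots,\overline B\}$, the indicators of a transmission and of a successful update are $M_t=A_t1\{B_t\ge1\}$ and $H_t=C_tM_t$. The battery level and the age $\Delta_t\in\mathbb Z_{>0}$ of the cached status evolve as

$$
B_{t+1}=\langle B_t-M_t+E_t\rangle_{\le\overline B},\qquad \Delta_{t+1}=1+(1-H_t)\Delta_t. \tag{1}
$$

### 2.2 Problem Formulation

A *policy* chooses $A_t$ as a function of the initial state, the past $(R_s,C_s,E_s)_{s<t}$, the current request $R_t$, and independent private randomness. This includes the eBSI, pBSI, and nBSI cases. As in [1, Eq. (14)], policies are *request-driven*, meaning that $A_t\le R_t$.

For a clipping level $\overline\Delta\in\mathbb Z_{>0}$, define

$$
c_t=\mathbb E\big(R_t\langle\Delta_{t+1}\rangle_{\le\overline\Delta}\big),\qquad
\underline g=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nc_t,\qquad
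g=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nc_t .
$$

The objective in [1] is $g$. Our lower bounds are stated for $\underline g\le g$.

## 3 Lower Bounds for the Single-Sensor Problem

### 3.1 The Closed-Form Bound

**Theorem 1** ([1, Thm. 1]). *Suppose that $\xi\ge1/(\overline\Delta-1/2)$, and let*

$$
\lambda_0=\frac1{(\overline\Delta-\frac12)\xi+\frac1\eta-1}.
$$

*Then every policy satisfies $\underline g\ge\Theta$, where*

$$
\Theta=\begin{cases}
\dfrac\eta2+\dfrac{\eta}{2\xi\mu}-\dfrac{1-\eta}{\xi}\Big(1-\dfrac{\mu}{2\eta}\Big), & \lambda\ge\lambda_0,\\[3mm]
\eta\Big[\overline\Delta-\dfrac{\lambda\xi}2\Big(\overline\Delta-\dfrac12\Big)^2\Big]-\lambda(1-\eta)\Big(\overline\Delta-\dfrac1{2\xi}-\dfrac12\Big), & \lambda<\lambda_0.
\end{cases} \tag{2}
$$

(Proof in Section 4.1)

### 3.2 The Sharp Bound

Let $\varphi(x)=\xi\min\{\lambda,\eta x\}$. Define $f_0=1$ and $f_{j+1}=f_j-\varphi(f_j)$, and set

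$$
\Theta^*=\eta+\sum_{j=0}^{\overline\Delta-2}\big(\eta f_j-\varphi(f_j)\big). \tag{3}
$$

**Theorem 2.** *For every $\xi\in(0,1]$, every request-driven policy satisfies $\underline g\ge\Theta^*$.* (Proof in Section 4.2)

**Theorem 3.** *Fix a bounded distribution of $E_t$ with mean $\lambda>0$. As $\overline B\to\infty$, the infimum of $g$ over request-driven policies tends to $\Theta^*$. The limit is the same for policies, possibly randomized and nonstationary, that observe only the requests and the successful updates.* (Proof in Section 4.3)

**Remark 1.** Every $\lambda>0$ is the mean of a bounded distribution on $\mathbb Z_{\ge0}$, and for $\lambda=0$ every policy has cost $\eta\overline\Delta=\Theta^*$. Hence $\Theta^*$ is the largest lower bound for request-driven policies that depends only on $(\lambda,\eta,\xi,\overline\Delta)$. In particular, $\Theta^*\ge\Theta$ under the hypothesis of Theorem 1. We do not claim that $\Theta^*$ is attained at a given finite capacity.

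## 4 Proofs of Main Results in Section 3

### 4.1 Proof of Theorem 1

*Step 1: Counting the updates.* By (1), $B_{t+1}\le B_t-M_t+\langle E_t\rangle_{\le\overline B}$. Summing gives $\sum_{t=1}^n\mathbb EM_t\le\overline B+n\lambda$. The same sum is at most $n\eta$, because $M_t\le R_t$. Since $C_t$ is independent of $M_t$,

$$
\sum_{t=1}^n\mathbb EH_t\le\xi(\overline B+n\mu). \tag{4}
$$

*Step 2: A pointwise inequality.* Fix $y\in[1/\xi,\ \overline\Delta-\frac12]$, and let $w_i=(y-\frac12-i)^+$ for $i\ge0$. The sums below run over the indices with $w_i>0$, all of which are less than $\overline\Delta$. For $t\ge\overline\Delta$,

$$
\langle\Delta_{t+1}\rangle_{\le\overline\Delta}\ \ge\ y+\frac12-\sum_{i\ge0}w_iH_{t-i}. \tag{5}
$$

This is clear if $\Delta_{t+1}\ge y+\frac12$. Otherwise, put $i=\Delta_{t+1}-1$. Then $H_{t-i}=1$, and the left side equals $y+\frac12-w_i$.

Multiply (5) by $R_t$ and take expectations. We have $R_tH_t\le H_t$, and $R_t$ is independent of $H_{t-i}$ for $i\ge1$. Therefore

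$$
c_t\ge\eta\Big(y+\frac12\Big)-w_0\,\mathbb EH_t-\eta\sum_{i\ge1}w_i\,\mathbb EH_{t-i}.
$$

Averaging over $t$ and using (4), we get

$$
\underline g\ge\eta\Big(y+\frac12\Big)-\xi\mu\Big[(1-\eta)w_0+\eta\sum_{i\ge0}w_i\Big].
$$

Now $\sum_{i\ge0}w_i\le y^2/2$, because $w_i\le\int_i^{i+1}(y-u)^+\,du$. Also $\xi w_0\le y-\frac1{2\xi}$, because the difference is $(1-\xi)\big(y-\frac{1+\xi}{2\xi}\big)$ and $y\ge1/\xi$. Thus

$$
\underline g\ge\eta\Big[y+\frac12-\frac{\mu\xi}2y^2\Big]-\mu(1-\eta)\Big(y-\frac1{2\xi}\Big). \tag{6}
$$

*Step 3: Choosing $y$.* The hypothesis on $\xi$ gives $\lambda_0\le\eta$. If $\lambda<\lambda_0$, then $\mu=\lambda$, and (6) with $y=\overline\Delta-\frac12$ is the second line of (2).

If $\lambda\ge\lambda_0$, then $\lambda_0\le\mu\le\eta$. This says exactly that

$$
y=\frac1\xi\Big(\frac1\mu-\frac1\eta+1\Big)=\frac{\eta-\mu(1-\eta)}{\xi\mu\eta}
$$

lies in $[1/\xi,\ \overline\Delta-\frac12]$. For this $y$, the right side of (6) is

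$$
\frac\eta2+\frac{\mu(1-\eta)}{2\xi}+\frac{(\eta-\mu(1-\eta))^2}{2\xi\mu\eta}
=\frac\eta2+\frac\eta{2\xi\mu}-\frac{1-\eta}\xi\Big(1-\frac\mu{2\eta}\Big),
$$

which is the first line of (2). ∎

**Remark 2.** Theorem 1 also holds without the constraint $A_t\le R_t$. For $\lambda\le\eta$, the proof does not need it. For $\lambda>\eta$, use $\mathbb E(R_tH_{t-i})\le\mathbb E(R_tC_{t-i})=\eta\xi$ for all $i\ge0$. Then (5) with $y=1/\xi$ gives $\underline g\ge\frac\eta2+\frac\eta{2\xi}$, which is the value of $\Theta$ at $\mu=\eta$.

### 4.2 Proof of Theorem 2

For each fixed $j\ge0$, consider the following functions of $n$:

$$
x_j=\frac1n\sum_{t=1}^nP\{\Delta_t>j\},\qquad u_j=\frac1n\sum_{t=1}^nP\{\Delta_t>j,\ H_t=1\}.
$$

Since $H_t\le R_t$, Eq. (1) gives

$$
R_t\langle\Delta_{t+1}\rangle_{\le\overline\Delta}=R_t+(R_t-H_t)\sum_{j=0}^{\overline\Delta-2}1\{\Delta_t>j\}.
$$

Here $R_t$ is independent of $\Delta_t$. Moreover, $\Delta_{t+1}>j+1$ if and only if $\Delta_t>j$ and $H_t=0$. Hence, as $n\to\infty$,

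$$
\frac1n\sum_{t=1}^nc_t=\eta+\sum_{j=0}^{\overline\Delta-2}(\eta x_j-u_j),\qquad x_{j+1}=x_j-u_j+o(1). \tag{7}
$$

By (4), $u_j\le\xi\lambda+o(1)$. We also have $u_j\le\xi\eta x_j$, because $H_t\le R_tC_t$ and $R_tC_t$ is independent of $\Delta_t$. Together,

$$
u_j\le\varphi(x_j)+o(1). \tag{8}
$$

Both $x-\varphi(x)$ and $\eta x-\varphi(x)$ are continuous and nondecreasing in $x$. Starting from $x_0=1$, induction with (7) and (8) gives $\liminf_nx_j\ge f_j$ for every $j$. It follows that $\liminf_n(\eta x_j-u_j)\ge\eta f_j-\varphi(f_j)$, and summing over $j$ proves the theorem. ∎

### 4.3 Proof of Theorem 3

For large $\overline B$ the clipped mean equals $\lambda$, so Theorem 2 supplies the lower bound. It remains to construct a policy.

*Step 1: Unlimited energy.* Let $a=(1/\mu-1/\eta)/\xi\ge0$. Consider an ideal sensor with $\Delta_1=1$ and no energy constraint. At the start and after each success, it draws an independent $W\in\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. It stays silent for $W$ slots and then transmits at every request until it succeeds.

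The cycles between successes are i.i.d. Their mean length is $a+1/(\eta\xi)=1/(\xi\mu)$, and their mean number of transmissions is $1/\xi$. By the strong law of large numbers, the number $N_l$ of transmissions in the first $l$ slots satisfies $N_l/l\to\mu$ almost surely. Since $N_l/l\le1$, the convergence also holds in mean. Thus (7) and (8) hold for the ideal sensor.

In fact, (8) is an equality:

- If $j\le a$, every success occurs with $\Delta_t>j$. Hence $u_j=\xi\mu+o(1)\ge\varphi(x_j)+o(1)$.
- If $j>a$, every request with $\Delta_t>j$ triggers a transmission. Hence $u_j=\xi\eta x_j\ge\varphi(x_j)$.

By (7), $x_j\to f_j$ for every $j$, and the expected cost of the ideal sensor over $n$ slots is $n\Theta^*+o(n)$.

*Step 2: A finite battery.* Fix $\epsilon>0$, let $m=\lceil\epsilon n\rceil$, and suppose that $\overline B\ge n$. Divide time into frames of $m$ silent slots followed by $n$ active slots. In the active slots of each frame, issue commands by the rule of Step 1, started afresh. This policy observes only requests and successes.

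Within a frame, couple the real and ideal sensors by giving them the same requests, channel states, and draws of $W$. Let $S_r$ be the energy harvested in the first $r$ slots of the frame, and let

$$
G=\{S_{m+l}>N_l\text{ for all }0\le l<n\}.
$$

On $G$, the battery is nonempty in every active slot. Indeed, suppose that active slot $l+1$ is the first one with an empty battery. Until then the real sensor has made the same $N_l<\overline B$ transmissions as the ideal one, so its battery cannot have been full earlier in the frame. No energy has therefore overflowed, and the battery level is at least $S_{m+l}-N_l>0$, a contradiction.

By the strong law, $\max_{r\le m+n}|S_r-\lambda r|$ and $\max_{l\le n}|N_l-\mu l|$ are $o(n)$ in probability. Since $\lambda(m+l)-\mu l\ge\lambda\epsilon n$, we have $P(G)\to1$.

On $G$, the real and ideal ages agree after the first success of the ideal sensor, which takes $1/(\xi\mu)$ active slots on average. Each slot costs at most $\overline\Delta$. Whatever the state at the start of the frame, its expected cost is thus at most

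$$
n\Theta^*+o(n)+\overline\Delta\Big(m+\frac1{\xi\mu}+nP(G^c)\Big)=n(\Theta^*+\epsilon\overline\Delta)+o(n).
$$

Hence $g\le\Theta^*+2\epsilon\overline\Delta$ for a sufficiently large $n$ and all $\overline B\ge n$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 5 Numerical Results

The table evaluates (2) and (3) for $\overline\Delta=48$, $\eta=0.7$, and $\lambda=0.3$, values used in [1, Sec. 7].

| $\xi$ | $\Theta$ | $\Theta^*$ |
|---|---|---|
| 1 | 1.281 | 1.290 |
| 0.7 | 1.680 | 1.888 |
| 0.4 | 2.677 | 3.360 |

At $\xi=0.4$, every request-driven policy exceeds $\Theta$ by more than 25%, whatever its battery capacity or battery state information.

## 6 Conclusion

The lower bound of [1] follows from the update count (4) and the pointwise inequality (5). Its two branches are the values of a single quadratic at its vertex and at an endpoint. For request-driven policies, tracking the tail of the age distribution gives the sharper bound $\Theta^*$, which is the large-battery limit of the optimal cost for bounded energy arrivals. The rate of convergence in the battery capacity is not addressed here.
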